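# Model Reduction by Moment Matching with Optimal Order for Incrementally Dissipative Nonlinear Parametric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case number of states needed to approximate a nonlinear parametric system is determined. The systems considered are Lipschitz and strictly incrementally dissipative, with a quadratic storage function and a quadratic supply rate that is concave in the output. The input and the $d$ parameters are bounded and have $r\ge1$ bounded derivatives. Every such system, whatever its order, has a model of order $\mathcal O((d+1)\varepsilon^{-2/(2r+1)})$ whose output error from rest is at most $\varepsilon$ for all these signals and all times. The model is globally contracting and is incrementally dissipative for the same supply rate. If the steady state is sufficiently regular, the model also matches exactly the parametric moment at a given linear signal generator, with a number of extra states independent of $\varepsilon$. Under a mild condition on the constants of the class, the order is optimal among all nonlinear state-space models, and models with a linear state equation are strictly worse. A construction from noisy input-output data is also given. The results concern the order of the model, not the cost of evaluating it.

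## I. Introduction

The first question about a model reduction problem is how many states a given accuracy requires. For linear systems the Hankel singular values give the answer [1]. For nonlinear systems, moment matching [2], [3] provides models that reproduce the steady-state response to a signal generator. By itself it says nothing about other inputs.

Zhang, Mao, Shakib and Scarciotti [4] have extended moment matching to parametric systems. They seek models that are accurate over the whole parameter set, inherit stability and dissipativity, and can be obtained from input-output data. Their dissipativity theorem is for linear systems. In the nonlinear case they approximate the parametric moment from data, and test a model with a linear state equation on a wind farm at constant wind speeds. This leaves open whether a nonlinear model of small order can match the moment, preserve dissipativity and be accurate for general inputs and time-varying parameters. It also leaves open how small that order can be.

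Existing guarantees address parts of this question. Incremental balanced truncation [5] bounds the error by generalised singular values of the given system, and these need not decay. Moment matching with guarantees is available for Lur'e systems [6] and, over short horizons, for bilinear systems [7]. Contraction and dissipativity can be preserved for recurrent equilibrium networks [8]. Systems with fading memory can be approximated by a linear system followed by a static nonlinearity [9]. Random projections of contracting systems are studied in [10], with error bounds that grow with the original order. To the best of our knowledge, the optimal order has not been determined for general Lipschitz dissipative systems.

**Contributions.** We consider Lipschitz, strictly incrementally dissipative systems (Assumptions 1 and 2) and bounded signals with $r$ bounded derivatives. Let $\beta=2/(2r+1)$. The bounds depend on the Lipschitz and dissipativity constants, but not on the order of the system.

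1. A uniform output error $\varepsilon$ is achieved with $\mathcal O((d+1)\varepsilon^{-\beta})$ states for $d$ time-varying parameters, and with $\mathcal O(\varepsilon^{-\beta}+d\log(2/\varepsilon))$ states for constant parameters. The model preserves incremental dissipativity globally. Under a regularity assumption, and with extra states whose number is independent of $\varepsilon$, it matches the parametric moment exactly (Theorem 4).
2. The same accuracy and dissipativity are obtained from finitely many noisy output samples, provided the constants of the class are known (Theorem 6).
3. Under a mild condition on these constants, no nonlinear model improves on the exponent $\beta$ in the worst case. For time-varying parameters the factor $d+1$ is also optimal (Theorem 7).
4. For constant parameters, the model structure used in the nonlinear example of [4] converges after a transient, for a suitable generator and the exact moment. Its worst-case order is $\varepsilon^{-1/r}$ up to a logarithm, and is therefore not optimal (Theorem 9).

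For signals of bounded amplitude and rate, the optimal order is thus $\varepsilon^{-2/3}$, whereas a linear state equation requires $\varepsilon^{-1}$.

The proof rests on two observations. The Gaussian width of a set of trajectories obeys a Grönwall inequality, which makes the reachable set much smaller than the set of signals that produce it. Moreover, contraction, dissipativity and Lipschitz continuity can be merged into one quadratic inequality, which survives a random projection and can be extended to the whole reduced space.

Several ingredients come from earlier work. The closest is [11], where random projection and Kirszbraun's theorem are combined to encode a static compact set. Projecting and then extending a vector field is a known technique for attractors [12], and random projections of manifolds are studied in [13]. The extension argument goes back to Minty [14], and its Gram matrix form is used in [15]. A gain of one half in an entropy exponent is known for convex hulls [16]. The use of the Borsuk–Ulam theorem follows [17].

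**Organisation.** Section II sets out the problem. Section III constructs the reduced-order model and its data-driven version. Section IV proves the lower bounds and compares model structures. Section V concludes.

**Notation.** The Euclidean norm is $|\cdot|$, and $a_+=\max\{a,0\}$. For two points $z,z'$ and a mapping $\phi$, we write $\Delta z=z-z'$ and $\Delta\phi=\phi(z)-\phi(z')$. The entropy $H(A,\varepsilon)$ is the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $A$. The Gaussian width of a bounded set $A\subset\mathbb R^n$ is $\gamma(A)=\mathbb E\sup_{a\in A}g^\top a$, where $g$ is a standard Gaussian vector. The symbols $c,C$ denote positive constants that may change from line to line. They depend only on the quantities $\ell,\alpha,\hat\alpha,\mathcal Q,\mathcal S,\mathcal R,r$ introduced below.

## II. Moment Matching for Dissipative Nonlinear Parametric Systems

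In this section we introduce the class of systems, recall the parametric moment, and state the geometric results that are used later.

### A. Systems, Signals and Models

Consider the system

$$\dot x=f(x,u,p),\qquad y=h(x,u,p),\tag{1}$$

with $x\in\mathbb R^n$, $u\in[-1,1]$, $y\in\mathbb R$ and $f$ locally Lipschitz. The parameter $p$ belongs to the closed unit ball $\mathcal P$ of $\mathbb R^d$. We write $w=(u,p)\in\mathcal W:=[-1,1]\times\mathcal P$ and $z=(x,w)$.

**Assumption 1.** For all $p\in\mathcal P$, $f(0,0,p)=0$ and $h(0,0,p)=0$. There is a closed set $\mathcal X\ni0$, positively invariant for all signals with values in $\mathcal W$, such that $(f,h)$ is $\ell$-Lipschitz on $\mathcal X\times\mathcal W$.

**Assumption 2.** There are $\alpha>0$ and a supply rate $s(u,y)=\mathcal Qy^2+2\mathcal Suy+\mathcal Ru^2$, with $\mathcal Q\le0$, such that

$$2\Delta x^\top\Delta f+\alpha\big(|\Delta x|^2+|\Delta u|^2\big)\le s(\Delta u,\Delta h)\tag{2}$$

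for all $z,z'\in\mathcal X\times\mathcal W$ with $p=p'$.

Inequality (2) is strict incremental $(\mathcal Q,\mathcal S,\mathcal R)$-dissipativity with storage $|\Delta x|^2$. A storage $\Delta x^\top X\Delta x$ with $X\succ0$ takes this form in the coordinates $X^{1/2}x$. Comparison with the zero solution gives dissipativity in the sense of [4]. Every system that satisfies Assumption 1 and is contracting in the Euclidean norm satisfies (2) for some $L_2$-gain supply rate.

Setting $\Delta u=0$ in (2) and using Assumption 1 shows that any two solutions in $\mathcal X$ obey

$$|\Delta x(t)|\le e^{-\alpha t/2}|\Delta x(0)|+\ell\int_0^te^{-\alpha(t-\tau)/2}|\Delta w(\tau)|\,d\tau.\tag{3}$$

In particular, $|x(t)|\le C$ and $|\dot x(t)|\le C$ when $x(0)=0$.

Fix an integer $r\ge1$. A $C^r$ signal $w:[0,\infty)\to\mathcal W$ is *admissible* if $|w^{(j)}(t)|\le1$ for $1\le j\le r$ and all $t$. We treat two settings together, and let $m$ be the number of entries of $w$ that vary.

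- In the *frozen* setting $p$ is also required to be constant, and $m=1$.
- In the *time-varying* setting there is no further requirement, and $m=d+1$.

For $0<\varepsilon\le1$ define

$$\beta=\frac{2}{2r+1},\qquad E(\varepsilon)=m\,\varepsilon^{-\beta}+d\log\frac2\varepsilon .$$

**Definition 1.** A *model of order $k$* is a system

$$\dot\xi=\hat f(\xi,u,p),\qquad\psi=\hat h(\xi,u,p),\qquad\xi\in\mathbb R^k,\tag{4}$$

with $\hat f$ locally Lipschitz and $\hat h$ arbitrary, whose solutions exist on $[0,\infty)$ for all admissible signals. Its *error* is the supremum of $|y(t)-\psi(t)|$ over $t\ge0$ and all admissible signals, with $x(0)=0$ and $\xi(0)=0$.

We denote by $\mathcal K$ the closure of the set of states of (1) reached from the origin by admissible signals, and set $\mathcal Z=\mathcal K\times\mathcal W$.

### B. Notion of Parametric Moment

Consider the signal generator

$$\dot\omega=S\omega,\qquad u=L\omega,\tag{5}$$

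with $S=-S^\top\in\mathbb R^{\nu\times\nu}$ and $(S,L)$ observable. Let $\Omega$ be the set of $\omega$ such that $|LS^je^{St}\omega|\le1$ for $0\le j\le r$ and all $t\in\mathbb R$. This is a compact, convex, invariant neighbourhood of the origin. We scale $\omega$ so that $\Omega$ lies in the unit ball.

For $(\omega,p)\in\Omega\times\mathcal P$, start (1) from the origin at time $-T$ and apply $u(t)=Le^{St}\omega$. By (3), the state at time zero has a limit $\pi(\omega,p)\in\mathcal K$ as $T\to\infty$. The function $t\mapsto\pi(e^{St}\omega,p)$ solves (1) and attracts every solution in $\mathcal X$ with the same input.

**Definition 2** ([4]). The *parametric moment* of (1) at $(S,L)$ is $\kappa(\omega,p)=h(\pi(\omega,p),L\omega,p)$. A model *matches* it if, for all $(\omega,p)\in\Omega\times\mathcal P$, its steady-state response to $Le^{St}\omega$ is $\kappa(e^{St}\omega,p)$.

The next assumption is needed only for exact matching.

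**Assumption 3.** The mapping $\Theta(\omega,p)=\big(\pi(\omega,p),f(\pi(\omega,p),L\omega,p)\big)$ is differentiable on $\Omega\times\mathcal P$, and $\Theta$ and its derivative are Lipschitz.

**Remark 1.** Assumption 3 holds if $\mathcal X$ is convex with non-empty interior and $f$ has a Lipschitz Jacobian. The derivative of $\pi$ is then given by the bounded solution of the variational equation, whose matrix $J$ satisfies $J+J^\top\preceq-\alpha I$. The resulting constants depend on $\ell$, $\alpha$, $|L|$ and the Lipschitz constant of the Jacobian, but not on $n$.

### C. Geometric Tools

Let $A\subset\mathbb R^n$ be bounded. We use the following results, in which the constants are absolute.

- **(T1)** If $\phi$ is an $\ell$-Lipschitz mapping from $A$ to a Euclidean space, then $\gamma(\phi(A))\le\ell\gamma(A)$. This is the Sudakov–Fernique inequality [18, Ch. 7].
- **(T2)** For every $\varepsilon>0$, $c\,\varepsilon\sqrt{H(A,\varepsilon)}\le\gamma(A)\le C\int_0^\infty\sqrt{H(A,t)}\,dt$. These are the inequalities of Sudakov and Dudley [18, Chs. 7, 8].
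- **(T3)** If $0\in A$, then for every $k\ge1$ there is $P\in\mathbb R^{k\times n}$ such that $\big||Pv|-|v|\big|\le C\gamma(A)/\sqrt k$ for all $v\in A$. A scaled Gaussian matrix has this property with positive probability [19, Theorem 1.1].
- **(T4)** A 1-Lipschitz mapping from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space. This is Kirszbraun's theorem [20].

## III. Dissipativity-Preserving Reduction with a Uniform Error Bound

We bound the entropy of the reachable set in Section III-A and prepare the extension and projection steps in Section III-B. The model is constructed in Section III-C, and its data-driven version in Section III-D.

### A. Entropy of the Reachable Set

Admissible signals on a bounded interval have entropy of order $\varepsilon^{-1/r}$. The next result shows that the states they produce have entropy of strictly smaller order.

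**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Then $H(\mathcal Z,\varepsilon)\le CE(\varepsilon)$ for $0<\varepsilon\le1$.*

*Proof.* Choose $T$ with $e^{-\alpha T/2}=1/8$. In the frozen setting, fix $p$ for the moment. Let $\mathcal K'$ be the corresponding reachable set.

We first recall the classical bound [21], keeping track of $m$: in the supremum norm on $[0,T]$, the admissible signals have $\delta$-entropy at most $Cm\delta^{-1/r}$. This is trivial for $\delta\ge4$. For $\delta<4$, Taylor's theorem places every signal within $\delta/4$ of a space of piecewise polynomials of dimension $D\le Cm\delta^{-1/r}$. A volume argument in this space splits any set of signals of diameter $2\delta$ into $C^D$ sets of diameter $\delta$. Summing over dyadic scales gives the bound.

Now fix $x_0\in\mathcal X$ and a set of admissible signals of diameter at most $\delta$ on $[0,T]$. Let $B_t$ be the set of their values at time $t\le T$, and let $A_t$ be the set of states to which they steer $x_0$ at time $t$. Then $\gamma(B_t)\le\sqrt m\,\delta$ and $\gamma(A_t\times B_t)=\gamma(A_t)+\gamma(B_t)$. In the identity

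$$g^\top x(t)=g^\top x_0+\int_0^tg^\top f(x(\tau),w(\tau))\,d\tau,$$

take the supremum over the signals and then the expectation. By (T1),

$$\gamma(A_t)\le\int_0^t\gamma\big(f(A_\tau\times B_\tau)\big)\,d\tau\le\ell\int_0^t\big(\gamma(A_\tau)+\sqrt m\,\delta\big)\,d\tau .$$

Grönwall's lemma gives $\gamma(A_t)\le C\sqrt m\,\delta$, and (T2) gives $H(A_t,\varepsilon/2)\le Cm\delta^2/\varepsilon^2$. Take $\delta=\varepsilon^{r\beta}$. The set of all states reached from $x_0$ at a fixed time $t\le T$ then has $(\varepsilon/2)$-entropy at most

$$Cm\big(\delta^{-1/r}+\delta^2/\varepsilon^2\big)=2Cm\,\varepsilon^{-\beta}.\tag{6}$$

To remove the restriction on time, cover $\mathcal K'$ by $e^{H(\mathcal K',2\varepsilon)}$ subsets of diameter at most $2\varepsilon$, and select a point in each. Shifts of admissible signals are admissible. By (3), a state reached at a time $t\ge T$ is therefore within $\varepsilon/4$ of a state reached in time $T$ from a selected point. Since $|\dot x|\le C$, a state reached at a time $t<T$ is within $\varepsilon/4$ of a state reached from the origin at one of $1+C/\varepsilon$ fixed times. Applying (6) in each case gives

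$$H(\mathcal K',\varepsilon)\le H(\mathcal K',2\varepsilon)+\log(2+C/\varepsilon)+Cm\,\varepsilon^{-\beta}.$$

The entropy vanishes at scales above the diameter of $\mathcal K'$, which is at most $C$. Iteration therefore yields $H(\mathcal K',\varepsilon)\le Cm\varepsilon^{-\beta}$.

In the frozen setting, (3) shows that changing $p$ by $\Delta p$ moves the state by at most $C|\Delta p|$. A net of $\mathcal P$ then adds at most $Cd\log(2/\varepsilon)$ to the entropy. Finally, $H(\mathcal W,\varepsilon)\le C(d+1)\log(2/\varepsilon)\le CE(\varepsilon)$ in both settings. ∎

### B. Extension and Projection

Fix $\hat\alpha\in(0,\alpha)$ and let $\mu=(\alpha-\hat\alpha)/3$. For $\theta,M>0$ and vectors $x,v$ of any common dimension, define

$$q(x,u,p,v,y)=2x^\top v+\hat\alpha(|x|^2+u^2)-s(u,y)+\theta(|v|^2+y^2)-M|p|^2 .$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. There are $\theta,M\in[c,C]$ for which the following statements are true.*

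1. *For all $z,z'\in\mathcal X\times\mathcal W$, $q(\Delta x,\Delta u,\Delta p,\Delta f,\Delta h)\le-\mu|\Delta z|^2$.*
2. *Let $\mathcal G$ be a set of tuples $(\xi,u,p,v,\psi)$, with $\xi,v\in\mathbb R^k$, such that $q\le0$ on the difference of any two of them. Then $\mathcal G$ lies in the graph of a $C$-Lipschitz mapping $(\hat f,\hat h)$ on $\mathbb R^{k+1+d}$ that satisfies (2) everywhere, with $\hat\alpha$ in place of $\alpha$.*

*Proof.* Let $\theta=\min\{\mu/\ell^2,1/(2\alpha)\}$. Replacing $p'$ by $p$ changes $\Delta f$ and $\Delta h$ by at most $\ell|\Delta p|$. Hence (2) and Young's inequality give

$$\begin{aligned}2\Delta x^\top\Delta f-s(\Delta u,\Delta h)+\alpha(|\Delta x|^2+|\Delta u|^2)&\le C|\Delta p||\Delta z|\\&\le\mu|\Delta z|^2+C_0|\Delta p|^2\end{aligned}$$

for a constant $C_0$. Also $\theta(|\Delta f|^2+|\Delta h|^2)\le\mu|\Delta z|^2$. The first statement follows with $M=C_0+3\mu$.

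For the second, let $\vartheta=\theta-\mathcal Q>0$ and complete the squares:

$$q=\theta\Big|v+\frac x\theta\Big|^2+\vartheta\Big(y-\frac{\mathcal Su}\vartheta\Big)^2-c_1|x|^2-c_2u^2-M|p|^2 .$$

Here $c_1=1/\theta-\hat\alpha\ge\alpha$ and $c_2=\mathcal R+\mathcal S^2/\vartheta-\hat\alpha$. The first statement, with $\Delta x=0$ and $\Delta p=0$, shows that $c_2\ge\mu$. The hypothesis on $\mathcal G$ therefore says that

$$\big(\sqrt{c_1}\,\xi,\ \sqrt{c_2}\,u,\ \sqrt M\,p\big)\mapsto\big(\sqrt\theta\,(v+\xi/\theta),\ \sqrt\vartheta\,(\psi-\mathcal Su/\vartheta)\big)$$

is well defined and 1-Lipschitz. Extend it by (T4) and solve for $(v,\psi)$. This defines a $C$-Lipschitz mapping $(\hat f,\hat h)$ with $q\le0$ on the difference of any two points of its graph. Setting $\Delta p=0$ gives (2) with $\hat\alpha$. ∎

Exact matching requires a projection that is accurate at every scale on the steady-state set. We distinguish two cases.

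- If no generator is prescribed, let $\mathcal M=\{(0,0,p):p\in\mathcal P\}$ and $E_0=0$.
- If (5) is prescribed, let $\mathcal M=\{(\pi(\omega,p),L\omega,p):(\omega,p)\in\Omega\times\mathcal P\}$ and $E_0=(\nu+d)\log\Lambda$. Here $\Lambda\ge2$ bounds $|L|$ and the two Lipschitz constants in Assumption 3.

In the second case we assume for now that

$$|\omega-\omega'|\le\Lambda\,|\pi(\omega,p)-\pi(\omega',p')|\quad\text{on }\Omega\times\mathcal P.\tag{7}$$

This condition is removed in Theorem 4. In both cases $\mathcal M\subset\mathcal Z$. For $z,z'\in\mathcal Z$, let $\varrho(z,z')=|\Delta z|$ if both points belong to $\mathcal M$, and $\varrho(z,z')=\max\{|\Delta z|,\varepsilon\}$ otherwise.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and, if a generator is prescribed, that Assumption 3 and (7) hold. For $\varepsilon,\eta\in(0,1]$ there is $P\in\mathbb R^{k\times n}$, with $k\le C\eta^{-2}(E(\varepsilon)+E_0)$, such that*

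$$\big||Pv|-|v|\big|\le\eta\,\varrho(z,z')\tag{8}$$

*for all $z,z'\in\mathcal Z$ and $v\in\{\Delta x,\ \Delta f,\ \Delta x+\Delta f\}$.*

*Proof.* Let $\phi(z)$ be any of $x$, $f(z)$ and $x+f(z)$. Let $A$ consist of the origin and all the vectors $\Delta\phi/\varrho(z,z')$ with $z\ne z'$. These have norm at most $1+\ell$. By (T3), it suffices to show that $\gamma(A)^2\le C(E(\varepsilon)+E_0)$.

The mapping $(z,z')\mapsto\Delta\phi/\max\{|\Delta z|,\varepsilon\}$ is $(C/\varepsilon)$-Lipschitz on $\mathcal Z\times\mathcal Z$. By Lemma 1, for $t\le2(1+\ell)$ its range has $t$-entropy at most

$$2H(\mathcal Z,ct\varepsilon)\le Ct^{-\beta}E(\varepsilon).$$

It remains to consider pairs in $\mathcal M$. Without a generator these give $\Delta\phi=0$. With a generator, parametrise $\mathcal M$ by $b=(\omega,p)$ and let $e=\Delta b/|\Delta b|$. Viewing $\phi$ as a function of $b$, we have

$$\frac{\Delta\phi}{|\Delta b|}=\int_0^1\frac{\partial\phi}{\partial b}(b'+\tau\Delta b)\,e\,d\tau,$$

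and the same formula holds for $\Delta z/|\Delta b|$. Both quotients are $C\Lambda$-Lipschitz functions of $(b,b',e)$. By (7), $|\Delta z|/|\Delta b|\ge1/\Lambda$. Hence $\Delta\phi/|\Delta z|$ is a $C\Lambda^2$-Lipschitz function on a subset of the ball of radius $3$ in $\mathbb R^{3(\nu+d)}$. Its range has $t$-entropy at most $C(\nu+d)\log(C\Lambda/t)$.

Since $\beta<2$, the integral in (T2) converges and gives the required bound. ∎

### C. The Reduced-Order Model

We can now state the main result.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $0<\hat\alpha<\alpha$ and $0<\varepsilon\le1$. There is a model (4) of order*

$$k\le C\Big(m\,\varepsilon^{-2/(2r+1)}+d\log\frac2\varepsilon\Big)$$

*with the following properties.*

1. *The mapping $(\hat f,\hat h)$ is globally $C$-Lipschitz and vanishes at $(0,0,p)$ for all $p\in\mathcal P$. It satisfies (2) everywhere, with the same supply rate and with $\hat\alpha$ in place of $\alpha$.*
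2. *The error is at most $\varepsilon$.*

*If Assumption 3 also holds for the generator (5), then after adding $C(\nu+d)\log\Lambda$ to the bound on $k$ the model has the following further property.*

3. *It matches the parametric moment of (1) at $(S,L)$.*

*The number $\Lambda\ge2$ depends only on $(S,L)$, $\alpha$, $\hat\alpha$ and the Lipschitz constants in Assumption 3.*

*Proof.* If a generator is prescribed, we first enforce (7). Append to (1) the filter

$$\dot\zeta=F\zeta+G_0u,\qquad\zeta\in\mathbb R^\nu,\tag{9}$$

which does not affect the output. Take $F$ diagonal with distinct entries in $[-2\alpha,-\alpha]$, and take $G_0$ with non-zero entries and $|G_0|=(\alpha-\hat\alpha)/2$. Then

$$2\Delta\zeta^\top(F\Delta\zeta+G_0\Delta u)\le-2\alpha|\Delta\zeta|^2+|G_0|\big(|\Delta\zeta|^2+|\Delta u|^2\big).$$

The enlarged system thus satisfies Assumptions 1 and 2 with constants $\ell+3\alpha$ and $(\alpha+\hat\alpha)/2$. The steady state of (9) is $\Pi\omega$, where $F\Pi+G_0L=\Pi S$. The matrix $\Pi$ is invertible, because the input is scalar, $(F,G_0)$ is controllable, $(S,L)$ is observable and the spectra of $F$ and $S$ are disjoint [22]. Hence the enlarged system satisfies Assumption 3 and (7), for some $\Lambda$ as in the statement. From now on (1) denotes this system.

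*Construction.* Let $\mathcal N\subset\mathcal Z$ be a maximal set of points at distance at least $\varepsilon$ from each other and from $\mathcal M$. Set $\mathcal D=\mathcal M\cup\mathcal N$. Every point of $\mathcal Z$ is within $\varepsilon$ of $\mathcal D$, and $\varrho(z,z')=|\Delta z|$ for distinct $z,z'\in\mathcal D$.

Take $P$ from Lemma 3. By (8), the identity $2a^\top b=|a+b|^2-|a|^2-|b|^2$ and the first part of Lemma 2,

$$q(P\Delta x,\Delta u,\Delta p,P\Delta f,\Delta h)\le(C\eta-\mu)|\Delta z|^2,\qquad z,z'\in\mathcal D.$$

Fix a constant $\eta$ for which the right-hand side is non-positive. Then $k$ obeys the stated bound. The second part of Lemma 2 provides $(\hat f,\hat h)$ such that

$$\hat f(Px,w)=Pf(x,w),\qquad\hat h(Px,w)=h(x,w)\qquad\text{on }\mathcal D.\tag{10}$$

Since $(0,0,p)\in\mathcal M$, property 1 holds. In particular, the model is globally contracting at rate $\hat\alpha/2$.

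*Error bound.* Given $z\in\mathcal Z$, choose $z'\in\mathcal D$ with $|\Delta z|\le\varepsilon$. By (8), $|P\Delta x|+|P\Delta f|\le C\varepsilon$. Using (10) at $z'$ and the Lipschitz bounds, we obtain

$$|\hat f(Px,w)-Pf(x,w)|+|\hat h(Px,w)-h(x,w)|\le C\varepsilon\qquad\text{on }\mathcal Z.\tag{11}$$

For an admissible signal, $(x(t),w(t))$ remains in $\mathcal Z$. By contraction and (11), the vector $e=\xi-Px$ satisfies

$$\frac{d}{dt}|e|^2\le-\hat\alpha|e|^2+C\varepsilon|e|,\qquad e(0)=0.$$

Thus $|e(t)|\le C\varepsilon$, and (11) gives $|y(t)-\psi(t)|\le C\varepsilon$ for all $t\ge0$. Replacing $\varepsilon$ by $\varepsilon/C$ proves property 2.

*Moment matching.* The steady-state trajectories of (1) lie in $\mathcal M\subset\mathcal D$. By (10), $\xi(t)=P\pi(e^{St}\omega,p)$ solves (4) and has output $\kappa(e^{St}\omega,p)$. By contraction it attracts all solutions with the same input. This proves property 3. ∎

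**Remark 2.** The state of the model is a linear measurement of $x$, but its vector field is not a Petrov–Galerkin projection of $f$. It is defined by the extension in Lemma 2. The set $\mathcal N$ may have exponentially many points in $k$, so Theorem 4 does not assert that $\hat f$ is cheap to evaluate.

A passive system without feedthrough has no margin in $\Delta u$, and so does not satisfy (2). When the input is additive the margin is not needed.

**Corollary 5.** *Suppose Assumption 1 holds with $f=f_0(x,p)+Bu$, $h=B^\top x$ and $B\ne0$. In place of Assumption 2, suppose that $2\Delta x^\top\Delta f_0\le-\alpha|\Delta x|^2$ on $\mathcal X$ whenever $p=p'$. Then Theorem 4 holds for a model of the same form, with this inequality replacing (2) and with $\Lambda$ also depending on $|B|$ and $\ell$. In particular, the model is incrementally passive.*

*Proof.* Estimate (3) still holds, and hence so does Lemma 1. Rotate the coordinates so that $B=|B|e_1$, where $e_1$ is the first unit vector. Replace (9) by

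$$\dot\zeta=F(\zeta+G_0x_1)-G_0e_1^\top f_0(x,p).$$

If $|G_0|$ is a small enough constant, the enlarged system has the assumed form with margin $(\alpha+\hat\alpha)/2$. The vector $\zeta+G_0x_1$ obeys (9) with input $|B|u$, which gives (7).

Repeat Lemmas 2 and 3 and the construction for $f_0$, with the variables $u$ and $y$ deleted. Apply (T3) only to the coordinates other than the first, so that $P=\operatorname{diag}(1,P')$. Inequality (8) remains true. The model is $\dot\xi=\hat f_0(\xi,p)+PBu$, $\psi=(PB)^\top\xi$. Since $(PB)^\top Px=B^\top x$, the rest of the proof is unchanged. ∎

### D. Data-Driven Construction

Accuracy and dissipativity can be obtained without knowledge of $f$, $h$, $n$ or the state.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold with known constants, and let $0<\hat\alpha<\alpha$ and $0<\varepsilon\le1$. There is a finite set of experiments from rest, independent of the system, with the following property. Output samples with errors of at most $\varepsilon$ define a feasible semidefinite programme. Any solution of it yields a model of order at most $CE(\varepsilon)$ that has property 1 of Theorem 4 and error at most $C\varepsilon$.*

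*Proof.* Let $t_j=j\varepsilon$, $0\le j\le J$, where $T=t_J$ satisfies $e^{-\hat\alpha T/2}\le\varepsilon$. Let the admissible signals $w^i=(u^i,p^i)$ form a finite $\varepsilon$-net of all admissible signals on $[0,T]$. Denote by $\tilde y_{ij}$ the measured response to $w^i$ at time $t_j$.

Use the form $q$ of Lemma 2 with $\alpha_1=(\alpha+\hat\alpha)/2$ in place of $\hat\alpha$. Seek vectors $x_{ij},v_{ij}$ and scalars $y_{ij}$ such that

$$x_{i0}=0,\qquad|v_{ij}|\le C_1,\qquad|x_{i,j+1}-x_{ij}-\varepsilon v_{ij}|\le C_1\varepsilon^2,$$

$$|y_{ij}-\tilde y_{ij}|\le\varepsilon,\qquad q(x_{ij},u^i(t_j),0,v_{ij},y_{ij})\le0,$$

and such that $q\le0$ on the difference of any two tuples $(x_{ij},w^i(t_j),v_{ij},y_{ij})$. After the norms are squared, these constraints are linear in the Gram matrix of the vectors and convex quadratic in the $y_{ij}$. They therefore define a semidefinite programme. Along the true trajectories $\dot x$ is bounded by $C$ and is $C$-Lipschitz in time. Hence the true states, velocities and outputs are feasible for a suitable constant $C_1$.

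Factor the Gram matrix of any solution, and adjoin the tuples $(0,0,p,0,0)$, $p\in\mathcal P$. Then $q\le0$ still holds on all differences. Lemma 2 gives an auxiliary system that satisfies Assumptions 1 and 2 with constants $C$ and $\alpha_1$.

The piecewise linear interpolant of $(x_{ij})_j$ solves the auxiliary state equation for $w^i$ up to a residual $C\varepsilon$. By contraction, the auxiliary output is within $C\varepsilon$ of $y_{ij}$ at time $t_j$. It is therefore within $C\varepsilon$ of the true output on $[0,T]$. By (3), the same holds for every admissible signal. For $t>T$, restarting either system from the origin at time $t-T$ changes its output at time $t$ by at most $C\varepsilon$. The auxiliary system thus has error at most $C\varepsilon$. Applying Theorem 4 to it completes the proof. ∎

Since the generator signals are admissible, the parametric moment of this model is within $C\varepsilon$ of $\kappa$ on $\Omega\times\mathcal P$, for every generator (5). The number of experiments used is exponential in a power of $1/\varepsilon$.

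## IV. Optimality of the Order

In Section IV-A we show that the order in Theorem 4 cannot be improved. Section IV-B treats models with a linear state equation, and Section IV-C compares the results. For the lower bounds we assume that

$$\mathcal R>\alpha,\qquad 2\ell>\alpha.\tag{12}$$

This is a mild restriction. The corresponding non-strict inequalities follow from Assumptions 1 and 2 whenever $h$ does not depend on $u$ and $\mathcal X\ne\{0\}$. We let $\lambda$ be the midpoint of the interval $(\alpha/2,\ell)$.

### A. Lower Bound for Arbitrary Models

**Theorem 7.** *Suppose (12) holds. For every $k\ge1$ there is a system satisfying Assumptions 1 and 2 for which every model of order at most $k$ has error at least $c\lceil k/m\rceil^{-(r+1/2)}$.*

*Proof.* We construct a system that records the signal on $[0,1]$ and compares it with the signal on $[1,2]$. Let $K=\lceil k/m\rceil$ and $N=2K$. Let $v=u-\frac12$ in the frozen setting and $v=(u-\frac12,p)$ in the time-varying setting, so that $v\in\mathbb R^m$. The states are $\chi\in\mathbb R$ and $x_1,\dots,x_N\in\mathbb R^m$, with

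$$\begin{aligned}\dot\chi&=-\lambda\chi+\sigma\min\{u,\tfrac14\},\\ \dot x_j&=-\lambda x_j+\sigma\operatorname{proj}_{\rho_j(\chi)}(v),\\ y&=\sigma\,|(x_1,\dots,x_N)|.\end{aligned}\tag{13}$$

Here $\sigma>0$, and $\operatorname{proj}_\rho$ is the projection onto the centred ball of radius $\rho$. If $u\ge\frac14$ at all times, the first state equals $\bar\chi(t)=\sigma(1-e^{-\lambda t})/(4\lambda)$. Let $I_i$ be the open interval $((i-1)/N,i/N)$. Define $\rho_j(\chi)$ as the distance from $\chi$ to the complement of $\bar\chi(I_j\cup I_{N+j})$.

All the $\rho_j$ vanish at the origin, at most one is non-zero at any point, and $\chi\mapsto(\rho_j(\chi))_j$ is 1-Lipschitz. The projection is 1-Lipschitz in each of $\rho$ and $v$. Hence the vector field of (13) is $-\lambda x+\sigma\phi(z)$, where $\phi$ is 2-Lipschitz and vanishes at $(0,0,p)$. The output mapping is $\sigma$-Lipschitz. By (12), Assumptions 1 and 2 hold on the whole state space for a sufficiently small constant $\sigma$, independent of $N$ and $d$.

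Fix a smooth, non-zero function $\varphi\ge0$ supported in $[\frac14,\frac34]$, with $|\varphi^{(j)}|\le c_0\le\frac14$ for $0\le j\le r$. For $a_1,\dots,a_{2N}$ in the unit ball of $\mathbb R^m$, let

$$v(t)=N^{-r}\sum_{i=1}^{2N}a_i\,\varphi(Nt-i+1),\tag{14}$$

and take $p=0$ in the frozen setting. These signals are admissible and have $u\ge\frac14$. Since $\dot{\bar\chi}\ge c$ on $[0,2]$, the non-zero radius is at least $c/N$ on the support of $v$. For a small constant $c_0$, the corresponding projection leaves $v$ unchanged. It follows that

$$x_j(2)=b_j\big(e^{-\lambda}a_j+a_{N+j}\big),\qquad b_j\ge cN^{-r-1},\tag{15}$$

where the numbers $b_j$ do not depend on the $a_i$.

Consider the $\mathbb R^m$-valued polynomials $g$ of degree at most $K$. They form a space of dimension $m(K+1)\ge k+1$. A non-zero $g$ vanishes at no more than $K$ of the points $1,\dots,N$. By compactness, there is $\tau>0$ such that every $g$ on the unit sphere of this space has $|g(j)|\ge\tau$ at $K$ or more of these points. Set

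$$a_j(g)=\frac{g(j)}{\max\{|g(j)|,\tau\}},\qquad j=1,\dots,N.$$

These mappings are odd and continuous, and for each $g$ at least $K$ of their values have norm one.

Take any model of order at most $k$. Its state $\xi(1)$ is a continuous function of $g$. By the Borsuk–Ulam theorem, some $g$ and $-g$ give the same $\xi(1)$. Continue both signals with $a_{N+j}=-e^{-\lambda}a_j(g)$. The model then gives the same $\psi(2)$ in both cases. By (15), the system gives $y(2)=0$ in the first case and $y(2)\ge c\sqrt K\,N^{-r-1}$ in the second. One of the two errors is at least $cK^{-r-1/2}$. ∎

The competing models in Theorem 7 are not required to be stable or dissipative, or to match any moment. Let $k^*(\varepsilon)$ be the least $k$ such that every system satisfying Assumptions 1 and 2, with the given constants and any $n$, has a model of order at most $k$ and error at most $\varepsilon$.

**Corollary 8.** *Suppose (12) holds, and let $0<\varepsilon\le c$. In the time-varying setting,*

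$$c\,(d+1)\,\varepsilon^{-2/(2r+1)}\le k^*(\varepsilon)\le C\,(d+1)\,\varepsilon^{-2/(2r+1)} .$$

*In the frozen setting, $c\,\varepsilon^{-\beta}\le k^*(\varepsilon)\le C\big(\varepsilon^{-\beta}+d\log(2/\varepsilon)\big)$.*

*Proof.* Combine Theorems 4 and 7, and use $\log(2/\varepsilon)\le C\varepsilon^{-\beta}$. ∎

**Remark 3.** A linear subspace that approximates the reachable states, as in proper orthogonal decomposition, may need exponential dimension. Let $m=1$, and choose at least $e^{cN}$ vectors in $\{\pm1\}^N$ that differ pairwise in at least $N/4$ entries. Use them in (14) with $a_{N+j}=0$. During $[1,2]$, the vector $\bar x=(x_1,\dots,x_N)$ traces segments $\Sigma_i$ at mutual distance at least $2\rho$, where $\rho=cN^{-r-1/2}$. Append the states

$$\dot\zeta_i=-\lambda\zeta_i+\sigma\min\big\{(\rho-\operatorname{dist}(\bar x,\Sigma_i))_+,\ (\chi-\bar\chi(1))_+\big\}.$$

The new nonlinear terms have disjoint supports, so Assumptions 1 and 2 still hold for a small constant $\sigma$. The $i$-th signal makes $\zeta(2)$ a multiple of the $i$-th unit vector, of length at least $c\rho$. A subspace whose dimension is at most half the number of signals is at distance at least $c\rho$ from one of these states. State accuracy $\varepsilon$ can therefore require dimension $\exp(c\varepsilon^{-\beta})$.

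### B. Models with a Linear State Equation

In the frozen setting, consider the model

$$\dot\xi=(S-GL)\xi+Gu,\qquad\psi=h(\pi(\xi,p),u,p),\tag{16}$$

where $\pi$ is defined on all of $\mathbb R^\nu\times\mathcal P$ by saturating the input of (1) to $[-1,1]$. Without feedthrough the output is $\kappa(\xi,p)$. This is the structure used for the wind farm in [4], with the exact moment in place of its estimate.

We choose $G$ so that $\xi$ holds a least-squares fit of the past input, an idea also used in [23].

**Theorem 9.** *In the frozen setting, with zero initial states, the following statements are true.*

1. *For every odd $\nu\ge3$ there are $S,L,G$, depending only on $\nu,\alpha,r$, such that for every system satisfying Assumptions 1 and 2 the model (16) matches the parametric moment. Moreover, for all admissible signals and all $t\ge0$,*
$$|y(t)-\psi(t)|\le C\Big(\frac{\log\nu}{\nu}\Big)^r+Ce^{-\alpha t/4}.$$
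2. *Suppose (12) holds. There is a system satisfying Assumptions 1 and 2 with the following property. For every model of order $\nu\ge1$ whose state equation is linear in $(\xi,u)$, and every $t\ge1$, some admissible signal gives $|y(t)-\psi(t)|\ge c\nu^{-r}$.*

*Proof.* Write $\nu=2K+1$, and let $a=\alpha/2$ and $T=1+(2r/a)\log K$. Choose $(S,L)$ to generate the trigonometric polynomials of period $2T$ and degree at most $K$. Define

$$Y=\int_{-\infty}^0e^{a\tau}e^{S^\top\tau}L^\top Le^{S\tau}\,d\tau\succ0,\qquad G=Y^{-1}L^\top.$$

Since $aY+S^\top Y+YS=L^\top L$, we have $Y(S-GL)=-(aI+S^\top)Y$. Thus $S-GL$ is Hurwitz. As $\xi=\omega$ is a solution when $u=L\omega$, the moment is matched.

Set $u=0$ for negative times. The same identity gives

$$Y\xi(t)=\int_{-\infty}^0e^{a\tau}e^{S^\top\tau}L^\top u(t+\tau)\,d\tau.$$

These are normal equations. They show that $\tau\mapsto Le^{S\tau}\xi(t)$ is the generator output closest to $u(t+\cdot)$ in $L_2((-\infty,0],e^{a\tau}d\tau)$. Let $R(t)$ be the distance between the two. By (3) and the Cauchy–Schwarz inequality, $|x(t)-\pi(\xi(t),p)|\le CR(t)$. Hence $|y(t)-\psi(t)|\le CR(t)$.

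For $t<1$ it suffices to note that $R(t)\le C$. For $t\ge1$, extend $u(t+\cdot)$ from $[-\min\{t,T\},0]$ to a $2T$-periodic function with $C^r$ norm at most $C$. Jackson's theorem gives a generator output within $C(T/K)^r\le C$ of this extension. Therefore

$$R(t)\le C\big((T/K)^r+e^{-aT/2}+e^{-at/2}\big),$$

which proves the first statement.

For the second, take $\dot x=-\lambda x+\sigma|u|$ and $y=\sigma x$, with $\sigma$ a small constant. Let $N=2\nu$ and $p=0$, and consider the inputs

$$u(\tau)=N^{-r}\sum_{i=1}^Na_i\,\varphi\big(N(\tau-t+1)-i+1\big),\qquad a_i\in[-1,1].$$

The coefficients for which $\xi(t)=0$ form a section of the cube by a subspace of codimension at most $\nu$. An extreme point of this section has at least $\nu$ entries equal to $\pm1$, and so gives $y(t)\ge c\nu^{-r}$. Since $u(t)=0$, the model has the same output at time $t$ as for the zero input. For the zero input $y(t)=0$, and the claim follows. ∎

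### C. Illustration of the Results

Consider the network

$$\dot x=-2x+\tanh\big(A(p)x+Bu\big),\qquad y=C_yx,$$

where $\tanh$ acts entrywise, $|B|,|C_y|\le1$, and $A(p)$ is bounded by one and 1-Lipschitz in the operator norm. The unit ball is positively invariant, and Assumption 1 holds on it with $\ell=4$. For $p=p'$ we have

$$2\Delta x^\top\Delta f\le-2|\Delta x|^2+2|\Delta x||\Delta u|.$$

Hence (2) holds with $\alpha=\frac12$ and $s(u,y)=\frac52u^2-y^2$. For $r=1$, Theorem 4 gives a model of order at most $C(d+1)\varepsilon^{-2/3}$, with error at most $\varepsilon$ and incremental $L_2$-gain at most $\sqrt{5/2}$. The constant is the same for every size and topology of the network.

These constants satisfy (12). The table lists the worst-case orders over the class that they define, for $r=1$.

| Approximation | Order for accuracy $\varepsilon$ |
|---|---|
| Best model, time-varying parameters | $\Theta((d+1)\varepsilon^{-2/3})$ |
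| Best model, frozen parameters, $d$ fixed | $\Theta(\varepsilon^{-2/3})$ |
| Linear state equation, frozen parameters, after the transient | between $c\,\varepsilon^{-1}$ and $C\varepsilon^{-1}\log(2/\varepsilon)$ |
| Linear subspace approximating the state | at least $\exp(c\,\varepsilon^{-2/3})$ |

## V. Conclusion

We have shown that, under (12), Lipschitz and strictly incrementally dissipative systems driven by signals with $r$ bounded derivatives have worst-case reduced order proportional to $\varepsilon^{-2/(2r+1)}$, independently of their own order. Time-varying parameters multiply this order by $d+1$, while constant parameters add at most a multiple of $d\log(2/\varepsilon)$. The optimal order is attained by models that preserve incremental dissipativity, and such models can be found from input-output data. Under Assumption 3, exact moment matching costs a number of states independent of the accuracy.

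Two questions remain open. The constants depend on the Lipschitz constant of the vector field, so the bounds are not uniform over increasingly stiff discretisations of partial differential equations. It is also unknown which additional structure allows the optimal order to be attained by a vector field that is cheap to evaluate.
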